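# The exact worst-case loss of a greedy peeling pass under concave power size penalties, with application to dense bi-clique extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging-genetics dense bi-cliques are extracted by repeatedly deleting a row or column of small degree from an $m\times n$ association matrix. For every tuning parameter $\lambda\neq2$, the published guarantee of this procedure deteriorates polynomially with $mn$. We ask how much a peeling pass can really lose. We first prove a sharp comparison, valid for every convex function, between the core decomposition and the dense decomposition of a weighted graph or hypergraph. It gives in closed form the exact worst-case ratio of minimum-degree peeling for maximizing $w(A)/|A|^\beta$, $0<\beta<1$. For graphs and $\beta=1/2$ the ratio is $\sqrt{7/6}\approx1.08$, where the published guarantee is 3. For bi-cliques with $1<\lambda\le2$, the same dimension-free constant is the exact guarantee of one pass against blocks of its own aspect ratio. A dyadic grid of passes loses at most 1.016 times this constant against the global optimum. For $\lambda>2$ and square matrices, the worst-case loss of that grid is polynomial, and we determine its exponent for weighted and for binary inputs.

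**Keywords:** approximation ratio, bi-clique, convex order, core decomposition, greedy peeling, imaging-genetics

## 1 Introduction

Voxel-wise genome-wide association studies produce very large matrices of association strengths between single nucleotide polymorphisms (SNPs) and voxels. Wu et al. (2021) summarize such a matrix by an imaging-genetics dense bi-clique (IGDB). They estimate it by maximizing an objective in which a parameter $\lambda>1$ balances size against density. Their algorithm extends the greedy peeling of Charikar (2000), with one pass for each guess of the aspect ratio of the bi-clique.

The deletions in a pass do not depend on $\lambda$, so one nested sequence of subgraphs has to serve every size penalty. Its accuracy is known exactly for a linear penalty. There the ratio is 2 for graphs (Charikar, 2000), this is tight (Gudapati et al., 2021), and the guarantee becomes $r$ for hypergraphs of rank $r$ (see Chekuri et al., 2022).

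Less is known for other penalties. Kawase and Miyauchi (2018) showed that concave penalties can be optimized exactly by linear programming. They also proved a ratio of 3 for the much faster peeling algorithm, and this is the guarantee recorded in the survey of Lanciano et al. (2024). Tatti and Gionis (2015) showed that peeling approximates the dense decomposition of a graph within a factor 2. A ratio of 2 for concave penalties can be deduced from their result, but it does not reflect the curvature of the penalty. For bi-cliques, the bounds of Wu et al. (2021) grow polynomially with the matrix on both sides of $\lambda=2$.

In this study, we determine the exact ratio for every concave power penalty and every rank. The main step is an inequality between the two decompositions that is best possible for each convex test function. Its proof combines degree-constrained orientations (Frank and Gyárfás, 1978), the minimum-norm description of the dense decomposition (Fujishige, 1980; Danisch et al., 2017), and the classical chord bound for convex functions (Madansky, 1959). To our knowledge, the inequality and the resulting constants are new. We then apply them to IGDB estimation.

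## 2 Motivating Data Example

Wu et al. (2021) analyze a chromosome 1 matrix from the Human Connectome Project with $m=1178$ SNPs and $n=29627$ voxels. Their Theorem 1 gives the approximation ratio

$$
\rho(\lambda,m,n)=\begin{cases}
(mn)^{1-1/\lambda}, & 1<\lambda\le 4/3,\\
2(mn)^{1/\lambda-1/2}, & 4/3<\lambda<2,\\
2(mn)^{(\lambda-2)/\lambda^2}, & \lambda\ge2.
\end{cases}
$$

At $\lambda=4/3$, this allows the reported bi-clique to be about 77 times worse than the best one. We show that 27 passes lose a factor of at most 1.09 on every nonnegative matrix of this size.

## 3 Methods

### 3.1 Background and notations

Let $\boldsymbol W$ be a nonzero, nonnegative $m\times n$ matrix. For nonempty sets $S$ of rows and $T$ of columns, let $W(S,T)$ be the sum of the corresponding entries. The IGDB objective is

$$d_\lambda(S,T)=\log(|S||T|)+\lambda\log\frac{W(S,T)}{|S||T|}.$$

The sign of $d_\lambda$ depends on the units of $\boldsymbol W$. We therefore read all ratios, including $\rho$, on the equivalent scale

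$$
\phi_\lambda(S,T)=e^{d_\lambda(S,T)/\lambda}=\frac{W(S,T)}{(|S||T|)^{1-1/\lambda}}.
$$

On this scale, the case $\lambda=2$ is Charikar's factor 2.

A *pass* with parameter $h>0$ starts from the full matrix. At each step it finds a row $i$ and a column $j$ of minimum current degree, where degree means line sum. It deletes $i$ if $\sqrt h\deg(i)\le\deg(j)/\sqrt h$, and deletes $j$ otherwise. Algorithm 1 of Wu et al. (2021) returns the best pair $(S,T)$ visited over a grid of values of $h$. The *dyadic grid* consists of the integer powers of two in $(1/(2n),\,2m]$.

### 3.2 Peeling in a cost-weighted graph structure

Consider a hypergraph on a finite set $\mathcal V$, with nonnegative edge weights and vertex costs $c_v>0$. Every edge is nonempty and has at most $r$ vertices, where $r\ge2$. Write $w(A)$ for the weight of the edges inside $A$, $c(A)$ for the cost of $A$, and $\deg_A(v)$ for the weight of the edges inside $A$ that contain $v$.

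*Peeling* repeatedly deletes a vertex minimizing $\deg_A(v)/c_v$ from the current set $A$, breaking ties arbitrarily. The sets visited form the *path*. A pass is the case $r=2$, with row costs $h^{-1/2}$ and column costs $h^{1/2}$. Vertices of degree zero are deleted first and affect none of our bounds, so we discard them at the outset.

The *level* $\tau_v$ is the largest value of $\deg_A(u)/c_u$ among the deletions up to and including that of $v$. Vertices with a common level form a *shell*. For each level $\tau$, the set $C_\tau=\{v:\tau_v\ge\tau\}$ is a *core*. Each core lies on the path, and

$$
\deg_{C_\tau}(v)\ge\tau c_v\qquad\text{for all }v\in C_\tau. \tag{1}
$$

Take the least concave majorant of the origin and the points $(c(C),w(C))$, where $C$ ranges over the cores. Each linear piece corresponds to a *block* of consecutive shells. Let $\sigma_v$ be the slope of the piece for the block containing $v$. Thus $\sigma$ is the density profile seen by peeling.

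The true profile is defined by loads. Split the weight of every edge among its vertices, and let the *load* $z_v$ be the weight received by $v$ divided by $c_v$. The *dense decomposition* $\ell$ is the load vector minimizing $\sum_v c_vz_v^2$.

Finally, for $\mu\ge0$ put

$$
F(\mu)=\max_{A\subseteq\mathcal V}\{w(A)-\mu c(A)\},\qquad
G(\mu)=\max_{C\text{ a core or }\emptyset}\{w(C)-\mu c(C)\}.
$$

### 3.3 Graph properties of the peeling path

Our first observation is that the edges can be split in a way that respects all cores at once.

**Lemma 1.** *There is a load vector $z$ such that $\tau_v/r\le z_v\le\tau_v$ for every vertex $v$, and $\sum_{v\in C}c_vz_v=w(C)$ for every core $C$.*

For a convex function $\psi:[0,\infty)\to\mathbb R$ and $\tau>0$, let $L_\tau$ be the affine function that agrees with $\psi$ at $\tau/r$ and at $\tau$. Define

$$
\psi^\sharp(x)=\max_{x\le\tau\le rx}L_\tau(x),\qquad x>0.
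$$

The next theorem describes how much density peeling can overlook.

**Theorem 1.** *For every convex $\psi:[0,\infty)\to\mathbb R$,*

$$
\sum_v c_v\psi(\sigma_v)\ \le\ \sum_v c_v\psi(\ell_v)\ \le\ \sum_v c_v\psi^\sharp(\sigma_v).
$$

*The upper bound is sharp for every $\psi$ and at every $x>0$. Specifically, there are instances with unit costs in which $\sigma_v=x$ for all $v$ and the average of $\psi(\ell_v)$ is arbitrarily close to $\psi^\sharp(x)$.*

For example, in a graph the choice $\psi(x)=x^2$ gives $\psi^\sharp(x)=\frac98x^2$. Hinge functions give the form needed for optimization.

**Corollary 1.** *Let $Z$ have density $\frac{\sqrt r}{2(r-1)}z^{-3/2}$ on $[1/r,r]$. For every $\mu>0$,*

$$
G(\mu)\le F(\mu)\le\mathbb E\,G(\mu Z).
$$

## 4 Estimation and Approximation Accuracy

### 4.1 Concave size penalties

For $0<\beta<1$, let $q=1/(1-\beta)$ and

$$
R_r(\beta)=\left\{\frac{r^{q}-r^{1-q}}{(r-1)(2q-1)}\right\}^{1/q}.
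$$

Put $R_r(1)=r$, which is the limit as $\beta\to1$.

**Theorem 2.** *Let $A$ range over nonempty vertex sets and $C$ over cores.*

*(a) If $f:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, and positive away from zero, then*

$$\max_A \frac{w(A)}{f(c(A))}\le r\max_C \frac{w(C)}{f(c(C))}.$$

*(b) For $0<\beta\le1$,*

$$
\max_A\frac{w(A)}{c(A)^\beta}\le R_r(\beta)\max_C\frac{w(C)}{c(C)^\beta}.
$$

*(c) The constant $R_r(\beta)$ cannot be lowered. This holds with unit costs, under any tie-breaking rule, and even if every set on the path may be returned. For $r=2$, it holds for simple unweighted bipartite graphs.*

In particular, the exact ratio for the square-root penalty is $\sqrt{(r+1+1/r)/3}$.

### 4.2 IGDB estimation

For $1<\lambda\le2$, set $\beta=2-2/\lambda$ and $R(\lambda)=R_2(\beta)$. Thus $R(2)=2$, and for $\lambda<2$,

$$
R(\lambda)=\left(\frac{2^q-2^{1-q}}{2q-1}\right)^{1/q},\qquad q=\frac{\lambda}{2-\lambda}.
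$$

**Theorem 3.** *Let $1<\lambda\le2$. For all nonempty $S,T$, the pass with parameter $h$ visits a pair $(\tilde S,\tilde T)$ such that*

$$
\phi_\lambda(S,T)\le R(\lambda)\,\cosh^{\beta}\!\left(\tfrac12\log\frac{|S|}{h|T|}\right)\phi_\lambda(\tilde S,\tilde T).
$$

*The constant $R(\lambda)$ cannot be lowered, even for binary $\boldsymbol W$, $h=1$ and $|S|=|T|$. With the dyadic grid, Algorithm 1 has approximation ratio at most $1.016\,R(\lambda)$.*

Beyond $\lambda=2$, no grid has a dimension-free guarantee.

**Theorem 4.** *Fix $\lambda>2$. With the dyadic grid, the approximation ratio of Algorithm 1 is at most*

$$
2.04\,(mn)^{\frac{\lambda-2}{2\lambda}}\ \text{ for nonnegative }\boldsymbol W,\qquad
2.04\,(mn)^{\frac{\lambda-2}{2\lambda(\lambda-1)}}\ \text{ for binary }\boldsymbol W.
$$

*Both exponents are exact for $m=n$. For all large $n$, there are $n\times n$ matrices of the respective types on which every pass loses a factor*

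$$
\Omega\big(n^{\frac{\lambda-2}{\lambda}}\big)\qquad\text{and}\qquad
\Omega\big(n^{\frac{\lambda-2}{\lambda(\lambda-1)}}/\log n\big).
$$

The exponent $(\lambda-2)/\lambda^2$ in $\rho$ lies strictly between the two exponents of $mn$ above. Hence that bound can be improved for binary graphs, for which it was stated, and does not extend to weighted matrices. All proofs are in the Appendix.

## 5 Results

Table 1 evaluates the guarantees at the dimensions of the motivating example. These are worst-case bounds and do not use the data. The last two columns hold for matrices of any size.

**Table 1:** Approximation guarantees for $m=1178$ and $n=29627$.

| $\lambda$ | $\rho(\lambda,m,n)$ | $R(\lambda)$ | Upper bound for the dyadic grid |
|---|---|---|---|
| 1.2 | 18.1 | 1.040 | 1.05 |
| 4/3 | 76.9 | 1.080 | 1.09 |
| 1.5 | 36.2 | 1.157 | 1.17 |
| 1.8 | 5.2 | 1.460 | 1.48 |

The last column uses $R(\lambda)\cosh^\beta(\frac14\log2)$, rounded up. The same 27 passes achieve all of these guarantees simultaneously.

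## 6 Synthetic Worst-Case Instances

### 6.1 Two building blocks

All costs in this section are one. For $r=2$ and an integer $d\ge1$, we use two kinds of bipartite graph.

- A *band* $P$ has vertex set $\{1,\dots,k\}$, with $k\ge4d$ even. Two vertices are adjacent when their difference is odd and less than $2d$. Odd vertices are rows and even vertices are columns.
- A *decoy* $Q$ is a disjoint union of copies of $K_{d+1,d+1}$.

For $r>2$, a band has the edges $\{i,\dots,i+r-1\}$, each of weight $d$. A decoy consists of disjoint $r$-edges of weight $d+1$.

In both cases, a band has minimum degree $d$, and its weight per vertex tends to $d$ as $k\to\infty$. In any nonempty subset of a band, the smallest vertex has degree at most $d$. A decoy is $(d+1)$-regular, with weight $(d+1)/r$ per vertex. Peeling therefore deletes the band first, although the band is about $r$ times denser when $d$ is large.

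### 6.2 Layered instances and their peeling paths

Fix positive numbers $a_j,\sigma_j,\tau_j$ for $1\le j\le J$, with $\tau_1>\dots>\tau_J$ and $\sigma_j\le\tau_j\le r\sigma_j$. Define $\theta_j\in[0,1]$ by

$$
\theta_j\tau_j+(1-\theta_j)\tau_j/r=\sigma_j. \tag{2}
$$

Let $d_j=\lfloor M\tau_j\rfloor$. Take the disjoint union of bands $P_j$ and decoys $Q_j$ with parameter $d_j$. Give them $\theta_ja_jN$ and $(1-\theta_j)a_jN$ vertices respectively, rounded down to admissible sizes, and omit empty parts.

We divide sizes by $N$ and weights by $MN$, and let $N\to\infty$ and then $M\to\infty$. Let $\Gamma$ be the piecewise linear function starting at the origin whose $j$th piece has width $a_j$ and slope $\sigma_j$.

**Lemma 2.** *Uniformly over the path, a set of scaled size $x$ has scaled weight at most $(1+o(1))\Gamma(x)$. For $r=2$, this remains true when a set with rows $S$ and columns $T$ is assigned size $2\min(|S|,|T|)$.*

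## 7 Discussion

We have determined the exact worst-case ratio of minimum-degree peeling for all concave power penalties, in graphs and in hypergraphs. For IGDB estimation, the results separate two regimes. When $\lambda\le2$, the loss is bounded independently of the numbers of SNPs and voxels. When $\lambda>2$, it can be polynomial whatever grid is used.

One constant remains undetermined. For $1<\lambda\le2$, our lower bound concerns a single pass, and the best of many passes could have a smaller worst-case ratio than $R(\lambda)$. For the full grid we prove only the upper bound. Our guarantees also concern the objective value, so recovery of a planted bi-clique requires separate statistical assumptions.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Allow each edge to send weight only to its vertices of lowest level. An edge lies in a core exactly when those vertices do, so every such splitting satisfies the required identity on cores.

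Among these splittings, choose one minimizing $\sum_vc_vz_v^2$. Moving weight $\delta$ from $u$ to $v$ changes this sum by $2\delta(z_v-z_u)+O(\delta^2)$. Hence each edge sends weight only to those of its lowest-level vertices that have minimum load. Fix a shell $D$ of level $\tau$.

Let $B=\{v\in D:z_v>\tau\}$. An edge sending weight to $B$ has lowest level $\tau$, and all its vertices in $D$ belong to $B$. Its first deleted vertex therefore lies in $B$. At its deletion, each $v\in B$ has degree at most $\tau c_v$. So $B$ receives weight at most $\tau c(B)$, which forces $B=\emptyset$.

Now let $B=\{v\in D:z_v<\tau/r\}$. Every edge inside $C_\tau$ that meets $B$ sends all its weight to $B$. By (1), these edges weigh at least

$$\frac1r\sum_{v\in B}\deg_{C_\tau}(v)\ge\frac{\tau c(B)}r.$$

Again $B=\emptyset$. ∎

### A.2 Proof of the inequalities in Theorem 1

Any load vector $z$ satisfies $w(A)\le\sum_{v\in A}c_vz_v$, so $F(\mu)\le\sum_vc_v(z_v-\mu)_+$. For the minimizer $\ell$, every edge sends weight only to its vertices of minimum load. The set $A=\{v:\ell_v>\mu\}$ therefore receives exactly $w(A)$, and equality holds. Together with the definition of $\sigma$, this gives

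$$
\sum_vc_v(\sigma_v-\mu)_+=G(\mu)\le F(\mu)=\sum_vc_v(\ell_v-\mu)_+\le\sum_vc_v(z_v-\mu)_+. \tag{3}
$$

All three vectors have weighted sum $w(\mathcal V)$. On any finite set of points, a convex function is an affine function plus a nonnegative combination of hinges. Consequently,

$$\sum_v c_v\psi(\sigma_v)\le\sum_v c_v\psi(\ell_v)\le\sum_v c_v\psi(z_v).$$

Take $z$ from Lemma 1. We use three consequences of convexity.

1. Since $z_v\in[\tau_v/r,\tau_v]$, we have $\psi(z_v)\le L_{\tau_v}(z_v)$.
2. The slope of $L_\tau$ is nondecreasing in $\tau$.
3. For all $x,\tau>0$, we have $L_\tau(x)\le\psi^\sharp(x)$. For $x\in[\tau/r,\tau]$ this is the definition. Otherwise $L_\tau(x)\le\psi(x)\le\psi^\sharp(x)$.

Fix a block $B$ with slope $x$. List its shells $D_1,\dots,D_k$ by decreasing level, and let $b_1\ge\dots\ge b_k$ be the slopes of their chords. Put

$$
\Sigma_j=\sum_{v\in D_1\cup\dots\cup D_j}c_v(z_v-x),\qquad \Sigma_0=0.
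$$

By Lemma 1, $\Sigma_j$ is the height of a core point minus the height of the majorant at the same cost. Thus $\Sigma_j\le0$ and $\Sigma_k=0$. Summation by parts gives

$$
\begin{aligned}
\sum_{v\in B}c_v\psi(z_v)
&\le\sum_{v\in B}c_vL_{\tau_v}(x)+\sum_{j=1}^kb_j(\Sigma_j-\Sigma_{j-1})\\
&\le c(B)\psi^\sharp(x)+\sum_{j<k}(b_j-b_{j+1})\Sigma_j
\ \le\ c(B)\psi^\sharp(x).
\end{aligned}
$$

Summing over blocks proves the upper bound. Sharpness is proved in A.6. ∎

### A.3 Proof of Corollary 1

Take $\psi(x)=(x-\mu)_+$. Then $L_\tau(x)=0$ for $\tau\le\mu$, and $L_\tau(x)=x-\mu$ for $\tau\ge r\mu$. Between these values,

$$
L_\tau(x)=\frac{rx+\mu-\tau-rx\mu/\tau}{r-1}.
$$

This expression is concave in $\tau$, with its maximum at $\tau=\sqrt{rx\mu}$. By item 3 of A.2, we may maximize over all $\tau>0$. Hence

$$
\psi^\sharp(x)=\begin{cases}
0,&x\le\mu/r,\\
(\sqrt{rx}-\sqrt\mu)^2/(r-1),&\mu/r\le x\le r\mu,\\
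x-\mu,&x\ge r\mu.
\end{cases}
$$

This function is continuously differentiable. Its second derivative is $\frac{\sqrt{r\mu}}{2(r-1)}x^{-3/2}$ on the middle interval and zero elsewhere, which is the density of $\mu Z$. Integrating twice,

$$
\psi^\sharp(x)=\mathbb E(x-\mu Z)_+. \tag{4}
$$

The claim follows from Theorem 1 and (3). ∎

### A.4 Proof of Theorem 2(a) and (b)

(a) Let $K=\max_Cw(C)/f(c(C))$. For the hinge at $\mu\ge0$, monotonicity gives $\psi^\sharp(x)\le(rx-\mu)_+$. By Theorem 1 and (3),

$$
w(A)-\mu c(A)\le rG(\mu/r)\le\sup_{x\ge0}\{rKf(x)-\mu x\}.
$$

Choose $\mu$ to be a supergradient of $rKf$ at $c(A)$. The supremum is then attained at $x=c(A)$, so $w(A)\le rKf(c(A))$.

(b) Part (a) covers $\beta=1$, so let $\beta<1$. Put $g(\mu)=(1-\beta)(\beta/\mu)^{q-1}$. For every $K>0$,

$$
\max_{x\ge0}\{Kx^\beta-\mu x\}=K^qg(\mu). \tag{5}
$$

Direct integration gives

$$
\mathbb EZ^{1-q}=\frac{\sqrt r}{2(r-1)}\cdot\frac{r^{q-1/2}-r^{1/2-q}}{q-1/2}=R^q,\qquad R=R_r(\beta). \tag{6}
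$$

Let $K=\max_Cw(C)/c(C)^\beta$. Then $G(\mu)\le K^qg(\mu)$ for all $\mu>0$. Corollary 1 and (6) give

$$
w(A)-\mu c(A)\le K^q\,\mathbb Eg(\mu Z)=(RK)^qg(\mu)=\max_{x\ge0}\{RKx^\beta-\mu x\}.
$$

Taking $\mu=\beta RKc(A)^{\beta-1}$ yields $w(A)\le RKc(A)^\beta$. ∎

### A.5 Proof of Lemma 2

For large $M$ we have $d_{j+1}+1<d_j$. A nonempty remainder of $P_j$ has a vertex of degree at most $d_j$. A nonempty remainder of $Q_j$ has a vertex of degree at most $d_j+1$. Comparing these values with the minimum degrees of the untouched parts shows that peeling exhausts the parts one at a time, in the order

$$P_J,\ Q_J,\ \dots,\ P_1,\ Q_1.$$

A subset $B$ of $P_j$ has weight at most $d_j|B|$. A subset $B$ of $Q_j$ has weight at most $(d_j+1)|B|/r$. Every set on the path therefore lies below the polygon whose pieces correspond to $Q_1,P_1,Q_2,P_2,\dots$. The widths of these pieces are the scaled sizes of the parts, and their slopes are $(d_j+1)/(rM)$ and $d_j/M$.

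In the limit, the $j$th pair of pieces has slope $\tau_j/r$ followed by slope $\tau_j$. It is convex, and by (2) its chord is the $j$th piece of $\Gamma$. So the limiting polygon lies below $\Gamma$. The polygons converge uniformly, and their initial slopes converge to a value at most $\sigma_1$. This gives a uniform factor $1+o(1)$, including near the origin.

For $r=2$, every part has equally many rows and columns. The maximum degrees in $P_j$ and $Q_j$ are $2d_j$ and $d_j+1$. Counting edges from the smaller side of $B$ shows that both subset bounds hold with $|B|$ replaced by twice the size of that side. At most one part is incomplete at any time, so the same argument applies. ∎

### A.6 Proofs of sharpness in Theorems 1 and 2

*Theorem 1.* Take $J=1$, $a_1=1$ and $\sigma_1=x$. Let $\tau_1$ attain the maximum defining $\psi^\sharp(x)$, and divide the edge weights by $M$.

Each of $P_1,Q_1$ is a single shell. If both are present, the inner core $Q_1$ has the smaller weight per vertex for large parameters. In all cases the majorant is one segment, with slope tending to $x$. Multiplying the weights by a factor tending to one makes this slope exactly $x$.

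The average loads on $P_1$ and $Q_1$ tend to $\tau_1$ and $\tau_1/r$. By Jensen's inequality on each part, the average of $\psi(\ell_v)$ is at least

$$
\theta_1\psi(\tau_1)+(1-\theta_1)\psi(\tau_1/r)-o(1)=\psi^\sharp(x)-o(1).
$$

*Theorem 2(c), $\beta=1$.* Take $J=1$, $\tau_1=1$ and $\sigma_1$ slightly larger than $1/r$. The band has scaled density tending to 1. By Lemma 2, every set on the path has scaled density at most $\sigma_1+o(1)$. Now let $\sigma_1\downarrow1/r$.

*Theorem 2(c), $\beta<1$.* The derivative of $x^\beta$ equals $1/r$ at $x=(r\beta)^q$. Partition $[0,(r\beta)^q]$ into intervals of widths $a_1,\dots,a_J$, and let $\sigma_j$ be the chord slopes of $x^\beta$ on them. Then $\sigma_1>\dots>\sigma_J>1/r$ and $\Gamma(x)\le x^\beta$. Choose

$$
\tau_j=\begin{cases}\sqrt{r\sigma_j},&\sigma_j\le r,\\ \sigma_j,&\sigma_j>r.\end{cases}
$$

These levels are strictly decreasing and satisfy $\sigma_j\le\tau_j\le r\sigma_j$. By Lemma 2, every set on the path has scaled objective at most $1+o(1)$.

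Let $A^*$ be the union of the bands. Its scaled size and weight tend to

$$x^*=\sum_j\theta_ja_j,\qquad y^*=\sum_j\theta_ja_j\tau_j.$$

For $\psi(x)=(x-1)_+$, the computation in A.3 shows that $\theta_j(\tau_j-1)=\psi^\sharp(\sigma_j)$. As the mesh tends to zero, the step function formed by the chord slopes converges in $L^1$ to $\beta x^{\beta-1}$. The function $\psi^\sharp$ is Lipschitz and vanishes below $1/r$. Therefore, by (4)–(6),

$$
y^*-x^*=\sum_ja_j\psi^\sharp(\sigma_j)\longrightarrow
\int_0^\infty\mathbb E(\beta x^{\beta-1}-Z)_+\,dx=\mathbb Eg(Z)=R^qg(1).
$$

Put $K^*=y^*/(x^*)^\beta$. Equation (5) gives $y^*-x^*\le(K^*)^qg(1)$. Hence $\liminf K^*\ge R$ as the mesh tends to zero. ∎

### A.7 Proof of Theorem 3

With the costs of the pass,

$$
c(S\cup T)=2\sqrt{|S||T|}\,\cosh\!\left(\tfrac12\log\frac{|S|}{h|T|}\right).
$$

Thus every core satisfies $\phi_\lambda\ge2^\beta w/c^\beta$. For the comparison pair $(S,T)$, these two quantities differ exactly by the stated factor $\cosh^\beta$. Theorem 2(b) now gives the inequality.

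Every aspect ratio in $[1/n,m]$ is within a factor $\sqrt2$ of a dyadic grid point, and $\cosh(\frac14\log2)<1.016$. This proves the bound for the grid.

For sharpness, use the binary instances of A.6 with $r=2$ and $h=1$. The set $A^*$ has equally many rows and columns, so its value of $\phi_\lambda$ is $2^\beta w(A^*)/|A^*|^\beta$. Every visited pair satisfies

$$\phi_\lambda(S,T)\le \frac{2^\beta W(S,T)}{\{2\min(|S|,|T|)\}^\beta}.$$

The second statement of Lemma 2 then gives the same limiting ratio as in Theorem 2(c). ∎

### A.8 Proof of Theorem 4

Put $\alpha=1-1/\lambda>1/2$.

*Upper bounds.* Let an optimal pair have $s$ rows and $t$ columns. We have $\phi_\lambda=\phi_2\cdot(|S||T|)^{1/2-\alpha}$. Theorem 3 at $\lambda=2$ therefore bounds the loss by

$$
2.04\,(mn/st)^{\alpha-1/2}. \tag{7}
$$

This proves the weighted bound.

Suppose $\boldsymbol W$ is binary and $s\le t$. The grid contains some $h\le1/n$. That pass deletes only columns of degree zero, and deletes each of them before any further row of positive degree. Rows are thus deleted in order of their original degrees. The pass visits the star of a row of maximum degree $\Delta$, whose objective is $\Delta^{1-\alpha}$. If instead $t<s$, a grid point $h>m$ gives the same conclusion with rows and columns exchanged.

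The optimal pair has at most $\min(s\Delta,st)\le(s\Delta)^{1-\alpha}(st)^\alpha$ edges. So the loss is at most $s^{1-\alpha}$. By (7), it is also at most $2.04(mn/s^2)^{\alpha-1/2}$. Take the geometric mean of these bounds with weights $(2\alpha-1)/\alpha$ and $(1-\alpha)/\alpha$. The powers of $s$ cancel, leaving at most

$$2.04\,(mn)^{(\alpha-1/2)(1-\alpha)/\alpha},$$

which is the binary bound.

*Lower bounds.* Consider a matrix with two diagonal blocks, in which every degree in the first block is smaller than every degree in the second. Every pass exhausts the first block before touching the second. Indeed, while the first block has both rows and columns, it contains both candidates for deletion. After that, its remaining vertices have degree zero.

For weighted matrices, let $N=n-1$. Take a $1\times1$ block with entry 1 and an $N\times N$ block with all entries $2/N$. The optimum is at least 1. Every visited pair either contains the whole second block or is contained in it, so its objective is at most $3N^{1-2\alpha}$. The loss is $\Omega(n^{2\alpha-1})$, as claimed.

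For binary matrices, let $k=\lfloor n^{(2\alpha-1)/\alpha}\rfloor$ and $N=n-k$. Take an all-ones $k\times k$ block and an $N\times N$ block of independent Bernoulli$(2k/N)$ entries. With probability tending to one, the second block has the following two properties.

- All its degrees lie in $(k,3k]$.
- Every submatrix with side lengths $s\le t$ has at most $12kst/N+6t\log_2N$ edges.

The first property follows from Chernoff's bound. For the second, use the binomial bound $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\mathbb EX$, and take a union bound over at most $2N^{2t}$ submatrices for each $(s,t)$.

Fix a realization with both properties. A submatrix of the second block with side lengths $s\le t$ has at most

$$
\frac{12kst}{N}+\min(3ks,\,6t\log_2N)\le\frac{12kst}{N}+(3ks)^{1-\alpha}(6t\log_2N)^\alpha
$$

edges. Since $kN^{1-2\alpha}=O(k^{1-\alpha})$ and $s^{1-2\alpha}\le1$, its objective is $O(k^{1-\alpha}\log n)$. A pair containing the whole second block has objective at most $(3kN+k^2)/N^{2\alpha}=O(k^{1-\alpha})$.

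The first block has objective $k^{2-2\alpha}$. Every pass therefore loses a factor $\Omega(k^{1-\alpha}/\log n)$, and $k^{1-\alpha}$ has order $n^{(\lambda-2)/(\lambda(\lambda-1))}$. ∎
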